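# The Race in Lock-Free Incremental Coordinate Descent Is Fair

Claude

*Autonomous unpublished manuscript*

***Abstract*— In the lock-free incremental coordinate descent method of Mai and Johansson, a mini-batch holds at most one partial derivative per coordinate. The workers therefore race each other, and some samples are faster to process than others. We ask which function is then minimized. For free-running threads it is the intended one, however the computing times depend on the samples: in steady state, the samples reach the master in exactly i.i.d. order. We deduce convergence without assuming that reads are independent of samples. For quadratic problems the asymptotic bias is exactly zero, the residual error bound is free of the delay, and the step-size may grow with the batch size. A write lock destroys this fairness and makes the method converge to the wrong point.**

## I. Introduction

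The lock-free method of Mai and Johansson [1] has an unusual master. Workers compute single partial derivatives of single component functions and push them into a container. The master pops the container until it holds $B$ *distinct* coordinates, so only one of several results for the same coordinate is used. The competitors in this race are unequal, since a component with few variables is read and differentiated faster than one with many.

The analysis in [1] assumes that the surviving samples are uniform and independent of the values read. Which function does the algorithm minimize without this assumption? One would expect a reweighted one. Sample-dependent computing times are known to distort the order in which results arrive [2]–[4], and discarding stale gradients favors fast samples [5]. We show that no reweighting takes place.

- The distortion of the arrival order is only a start-up effect. In steady state the popped samples are exactly i.i.d., for any number of threads.
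- For smooth convex components, the iterates converge linearly to a ball around the true minimizer that vanishes with the step-size.
- For quadratic components, the mean iterate converges to the minimizer itself. For large batches, our step-size and residual error also improve on those obtained in [1] under independence.
- If workers wait for a lock, a bias remains however small the step-size is.

### A. Notation and Preliminaries

We write $e_j$ for the $j$th basis vector, $\nabla_j$ for the $j$th partial derivative, $\|\cdot\|$ for the Euclidean norm, and $[a]_+=\max\{a,0\}$. We use the standard fact that a convex $L$-smooth function $g$ is co-coercive:
$$\|\nabla g(x)-\nabla g(y)\|^2\le L\langle\nabla g(x)-\nabla g(y),x-y\rangle .$$

## II. Problem Setup

As in [1], the problem is
$$\min_{x\in\mathbb R^d} f(x)=\frac1m\sum_{i=1}^m f_i(x).\tag{1}$$
Each *row* $f_i$ is convex and $L$-smooth and depends only on a nonempty set $\mathcal E_i$ of coordinates. The function $f$ is $\mu$-strongly convex with minimizer $x^\star$. Let $\bar\nu$ and $\underline\nu$ be the largest and smallest of the $|\mathcal E_i|$. Let $\Delta_j$ be the fraction of rows that contain $j$, and $\Delta=\max_j\Delta_j$. A *sample* is a pair $(i,j)$ with law $Q(i,j)=1/(m|\mathcal E_i|)$ for $j\in\mathcal E_i$. Its coordinate has law $p_j=\sum_iQ(i,j)>0$.

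Time is divided into slots $s\in\mathbb Z$, and slot $s$ belongs to thread $w(s)\in\{1,\dots,T\}$. The schedule $w$ is any periodic map that serves every thread. Simultaneous threads of equal speed correspond to round-robin.

A *job* is a record $\omega=(i,j,t,r)$. It consists of a sample, a duration $t\ge1$ counted in the thread's own slots, and integer lags $r_c\ge1$ for $c\in\mathcal E_i$. The result is pushed at the end of the job's last slot. If this is slot $s$, the value used for coordinate $c$ contains exactly the batches closed in slots up to $s-r_c$. Unequal lags describe inconsistent reads. A fixed write latency of the master can be added to the lags.

## III. Algorithm and Convergence Properties

We first recall the algorithm and state our assumptions. We then describe the stream seen by the master and give the convergence results.

### A. Description of the algorithm

**Algorithm 1** (from [1]; step-size $\gamma$, batch size $B\le d$, and $\eta=\gamma/B$)

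*Each worker* repeatedly draws $(i,j)\sim Q$, reads a vector $\hat x$ on $\mathcal E_i$, and pushes $(j,\nabla_jf_i(\hat x))$.

*The master*, in iteration $k=0,1,\dots$, pops results in order of arrival and keeps the first one for each coordinate. When $B$ are kept, the batch closes. With $\mathcal B_k$ the kept samples and $\hat x^{k,j}$ their reads,
$$x(k+1)=x(k)-\eta\sum_{(i,j)\in\mathcal B_k}|\mathcal E_i|\,\nabla_jf_i(\hat x^{k,j})\,e_j.\tag{2}$$

The choice among duplicates is left open in [1]. Theorems 1–3 also hold if the last one is kept.

*Assumption 1 (Free-running threads):* A thread starts a new job as soon as it has pushed. All jobs are independent. Those of thread $v$ have a common law $Q_v$ with finite support and with $(i,j)$-marginal $Q$.

Durations and lags may thus depend arbitrarily on the row, the coordinate and the thread.

*Assumption 2 (Bounded delay):* Each batch is missed, in at least one coordinate, by at most $q$ kept jobs of later batches. These jobs all belong to the next $\bar\tau$ batches.

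One may always take $q=B\bar\tau$. If the master takes no time, one may also take $q=T-1$.

The *state* just after a push is $\phi=(\theta,a_1,\dots,a_T)$. Here $\theta$ is the slot modulo the period, and the age $a_v$ is the number of slots that thread $v$ has spent on its unfinished job. In particular $a_{w(\theta)}=0$. Put
$$W(\phi)=\prod_{v}Q_v(t>a_v),\qquad K=\sum_\phi W(\phi)=\sum_\theta\prod_{v\ne w(\theta)}\bar t_v,$$
where $\bar t_v$ is the mean duration on thread $v$. Only states with $W(\phi)>0$ are considered.

In a run started from $\phi$, the container is empty and the first job of thread $v$ has law $Q_v(\cdot\mid t>a_v)$. The *cold start* is the state $(0,\dots,0)$. The *steady start* draws the state from the law $W/K$.

### B. Convergence guarantees

Let $\omega_n$ be the $n$th job popped, kept or not, and let $\phi_n$ be the state after it.

*Theorem 1:* Let Assumption 1 hold. From the steady start, the samples of $\omega_1,\dots,\omega_n$ are i.i.d. with law $Q$. They are independent of $(\phi_n,\omega_{n+1},\phi_{n+1},\dots)$, and $\phi_n$ has law $W/K$.

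*Proof:* See Appendix A. ■

The cold start is the steady start conditioned on an event of probability $1/K$. So even from the cold start, the entire infinite stream of samples has relative entropy at most $\ln K$ with respect to an i.i.d. stream.

Let $\pi_j$ be the probability that $j$ is among the first $B$ distinct values of an i.i.d. sequence with law $p$. Put $D_j=\pi_j/p_j$ and $D=\operatorname{diag}(D_j)$. We measure errors with
$$\langle u,v\rangle_*=u^\top D^{-1}v,\qquad \|u\|_*^2=\langle u,u\rangle_*,\qquad [\![u]\!]=\big(\mathbb E\|u\|_*^2\big)^{1/2}.$$
Let $\mu_B$ be the largest constant such that $\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\mu_B\|x-y\|_*^2$ for all $x,y$. Define
$$\Lambda=L\bar\nu,\quad L_B=L\max_j\Delta_jD_j,\quad \kappa=\frac{L_B}{\mu_B},\quad \sigma^2=\frac1m\sum_i|\mathcal E_i|\,\|\nabla f_i(x^\star)\|^2,$$
and $R_0=\|x(0)-x^\star\|_*$. None of these quantities depends on the timing. By Lemma 1 in the Appendix,
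$$\frac{\mu B}{1+B\Delta/\underline\nu}\le\mu_B\le L_B\le\Lambda\min\Big\{1,\frac{2B\Delta}{\underline\nu}\Big\}.\tag{3}$$

*Theorem 2:* Let Assumptions 1–2 hold, and put
$$M=\Lambda\sqrt{B\max_jD_j},\qquad J=1+\ln\frac{K}{\min_\phi W(\phi)},\qquad \lambda=\frac{\eta\bar\tau M^2}{\mu_B}.$$
If $\eta\le1/(10JM)$ and $\lambda\le1/20$, then from the steady start
$$[\![x(k)-x^\star]\!]\le(1+14\lambda)\Big(\mathrm e^{-\eta\mu_Bk/4}R_0+\sigma\sqrt{2\eta/\mu_B}\Big)+\frac{14\lambda\sigma}{M}.\tag{4}$$

*Proof:* See Appendix B. ■

Since $\lambda=O(\gamma)$, the residual mean-square error is $O(\gamma)$, and the leading term of the bound is the same as for one thread without delays. For quadratics, such as the least-squares problem tested in [1], much more is true.

*Theorem 3:* Let Assumptions 1–2 hold and let every $f_i$ be quadratic. Put $\chi=\sqrt{\bar\nu}$. If each row is read in a fixed order, meaning that its lags are non-increasing along a fixed ordering of $\mathcal E_i$, one may instead put $\chi=1+\log_2\bar\nu$. Suppose that
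$$\gamma\le B\Big(16\Lambda+2\bar\tau\mu_B+20\chi\sqrt{q\bar\tau\Lambda L_B(2+\ln\kappa)}\Big)^{-1},\tag{5}$$
and let $\rho=\sqrt{1-\eta\mu_B}$. Then from the steady start, for all $k\ge1$,
$$[\![x(k)-x^\star]\!]\le2\rho^kR_0+2\sigma\sqrt{\eta/\mu_B},\tag{6}$$
$$\|\mathbb E\,x(k)-x^\star\|_*\le2\rho^kR_0,\tag{7}$$
$$\Big[\!\!\Big[\frac1k\sum_{l=1}^kx(l)-x^\star\Big]\!\!\Big]\le\frac{4R_0}{\eta\mu_Bk}+\frac{4\sigma}{\mu_B\sqrt k}.\tag{8}$$

*Proof:* See Appendix C. ■

*Corollary 1:* From the cold start, (4), (6) and (8) hold with an extra factor $\sqrt K$. The factor disappears as $k\to\infty$: in (4), (6) and (7), the upper limit of the left side is at most the limit of the right side.

*Proof:* See Appendix D. ■

We now compare with earlier work. The theorem of [1] requires
$$\gamma\le\big(2\Lambda/B+4\bar\tau\Lambda\sqrt{\Delta/\underline\nu}\big)^{-1}.$$
By (3) and $q\le B\bar\tau$, condition (5) is never more restrictive by more than a factor $O(\chi\sqrt{2+\ln\kappa})$, although independence has been dropped. For fixed $q$ and $\bar\tau\ge1$, the bound of [1] stays bounded as $B$ grows, whereas (5) grows linearly in $B$ up to the logarithm of $\kappa$.

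The residual errors can be compared directly when $B\le\underline\nu/(2\Delta)$. Then $2B/3\le D_j\le2B$, and (6) gives a Euclidean mean-square residual $O(\gamma\sigma^2/(B\mu))$. The residual in [1] has an additional term proportional to $\gamma\bar\tau$, which does not decrease with $B$.

The order of (5) cannot be improved in general. For $d=m=B=1$ and constant delay $q=\bar\tau$, stability requires $\gamma L<2\sin(\pi/(4\bar\tau+2))$ [6]. The step-size of Theorem 2, on the other hand, is typically much smaller than that of [1].

The non-uniformity of the arrival order was pointed out in [2], [3] and called the *undoing of uniformity* in [4]. Example 1 of [4] starts all cores together, which is consistent with Theorem 1. Dependence between delays and samples is treated in [4], [7] for coordinate descent, and in [5], [8] for stochastic gradients of bounded norm. These analyses do not cover a master that selects results by their order of arrival. Theorem 1 is an output theorem of the type of Burke's [9], and its proof is the reversal argument used for quasi-reversible queues [10]. Completion-time bias in parallel simulation is studied in [11].

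A diagonal rescaling like $D$, with the associated norm, appears in the synchronous AdaBatch method [12]. Linear stochastic approximation with Markovian data generally has a bias of the order of the step-size. Huo, Chen and Xie [13], [14] identify cases where it vanishes, using a condition on the time-reversed chain, and (7) rests on a similar mechanism. The difficulty here is that the next sample need not be independent of the current iterate, since both are correlated with the ages of the threads. We therefore apply the virtual iterates of [2] to the adjoint recursion, which runs backward in time. No mixing time enters the bounds.

## IV. The Effect of a Lock

In [1], locking is rejected because it leaves workers idle. It can also change the solution. Take $d=B=T=2$ and
$$f_1=\tfrac12(x_1-1)^2,\qquad f_2=\tfrac12(x_1+1)^2,\qquad f_3=\tfrac12x_2^2,$$
so that $x^\star=0$. The slots alternate between the threads. Row 1 takes one slot, rows 2 and 3 take two, and each job reads when it starts. By Corollary 1, Algorithm 1 has $\mathbb E\,x(k)\to0$ for all small $\gamma$.

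In the *locked variant*, the master takes a lock whenever a batch closes, and no job may start while it is held. The lock lasts long enough for the other thread to finish its current job. That result opens the next batch, and both threads then start new jobs.

*Theorem 4:* From the cold start, with $x(0)=0$ and $0<\gamma\le1/2$, the locked variant satisfies
$$\limsup_{k\to\infty}\Big|\mathbb E\,x_1(k)+\frac7{48}\Big|\le2\gamma .$$

*Proof:* See Appendix E. ■

In this example the bias favors the *slow* row.

## V. Conclusion

With free-running threads, the rule of distinct coordinates rescales the gradient but does not reweight the data. Lock-freedom therefore matters for correctness as well as for speed. Our model excludes threads that slow each other down, and Theorem 4 shows that some such restriction is necessary. We do not know whether the logarithms in (5) are needed, or whether a comparable step-size suffices for non-quadratic rows.

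## Appendix

We begin with two lemmas. The delay-free direction of batch $k$ is
$$G_k(x)=\sum_{(i,j)\in\mathcal B_k}|\mathcal E_i|\,\nabla_jf_i(x)\,e_j .$$

*Lemma 1:* We have $D_j\ge1$, and (3) holds. If the popped samples are i.i.d. with law $Q$, then the batches are i.i.d., and for every function $h$,
$$\mathbb E\sum_{(i,j)\in\mathcal B_k}h(i,j)=\sum_{i,j}D_jQ(i,j)h(i,j).\tag{9}$$
Consequently $\mathbb E\,G_k(x)=D\nabla f(x)$, $[\![G_k(x^\star)]\!]=\sigma$, and
$$[\![G_k(x)-G_k(y)]\!]^2\le\Lambda\langle\nabla f(x)-\nabla f(y),x-y\rangle.\tag{10}$$

*Proof:* The batches are i.i.d. because they end at stopping times and each starts empty. Which jobs are kept depends only on the sequence of coordinates. Given that sequence, a job with coordinate $j$ has row $i$ with probability $Q(i,j)/p_j$. This gives (9) and the formula for the mean. Since the coordinates in a batch are distinct, (9) also gives
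$$[\![G_k(x)-G_k(y)]\!]^2=\frac1m\sum_i|\mathcal E_i|\,\|\nabla f_i(x)-\nabla f_i(y)\|^2,$$
and likewise $[\![G_k(x^\star)]\!]=\sigma$. Co-coercivity yields (10).

A batch uses at least $B$ pops, so $\pi_j\ge1-(1-p_j)^B$. Hence $D_j\ge\max\{1,B/(1+Bp_j)\}$. If $B\max_jp_j\le1/2$, each pop is kept with conditional probability at least $1/2$. A batch then uses at most $2B$ pops on average, and Wald's identity gives $D_j\le2B$. In all cases, therefore, $\max_j\pi_j\le\min\{1,2B\max_jp_j\}$. Now (3) follows from $\Delta_j/\bar\nu\le p_j\le\Delta/\underline\nu$, from $\mu_B\ge\mu\min_jD_j$, and from
$$\langle\nabla f(x)-\nabla f(y),x-y\rangle\le L\sum_j\Delta_j(x_j-y_j)^2\le L_B\|x-y\|_*^2 .\qquad■$$

*Lemma 2:* Let $S$ be self-adjoint for $\langle\cdot,\cdot\rangle_*$ with spectrum in $[\alpha_0,\alpha_1]\subset(0,1)$. Let $\|u\|_*=1$ and $u_s=(1-\alpha_0)^{-s/2}(I-S)^su$. Then
$$\sum_{s\ge0}\langle u_s,Su_s\rangle_*\le1,\qquad\sum_{s\ge0}\|Su_s\|_*\le\sqrt{5\big(2+\ln(\alpha_1/\alpha_0)\big)}.$$

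*Proof:* For an eigenvalue $\alpha$ we have $(1-\alpha_0)^{-s}(1-\alpha)^{2s}\le(1-\alpha)^s$. The first bound follows from $\sum_s\alpha(1-\alpha)^s=1$.

For the second, let $c_s=(s+1/\alpha_1)(1+\alpha_0s)$. The geometric law $\alpha(1-\alpha)^s$ has mean at most $1/\alpha$ and second moment at most $2/\alpha^2$. Hence $\sum_sc_s\alpha^2(1-\alpha)^s\le5$, and so $\sum_sc_s\|Su_s\|_*^2\le5$. Moreover,
$$\sum_{s\ge0}\frac1{c_s}\le\alpha_1+\int_0^\infty\frac{ds}{(s+1/\alpha_1)(1+\alpha_0s)}\le2+\ln\frac{\alpha_1}{\alpha_0}.$$
The Cauchy–Schwarz inequality completes the proof. ■

### A. Proof of Theorem 1

Given the completed jobs and the states so far, the unfinished jobs are independent with laws $Q_v(\cdot\mid t>a_v)$. Thus the future depends on this history only through the current state.

Consider a feasible transition from $\phi$ to $\phi'=(\theta',a')$, in which thread $w=w(\theta')$ pushes the job $\omega$. The job of $w$ must equal $\omega$, and the job of every other thread $v$ must last more than $a'_v$ slots. Since $Q_w(t>0)=1$, the transition has probability
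$$\frac{Q_w(\omega)}{Q_w(t>a_w)}\prod_{v\ne w}\frac{Q_v(t>a'_v)}{Q_v(t>a_v)}=Q_w(\omega)\frac{W(\phi')}{W(\phi)}.$$

Conversely, fix a state $\phi'$ and a job $\omega$ in the support of $Q_{w(\theta')}$. There is *exactly one* state $\phi$ from which this transition is feasible. Indeed, place $\phi'$ in a slot $s'$. The duration of $\omega$ locates the previous push of $w$, and the age $a'_v$ locates the latest push of each $v\ne w$. These are $T$ distinct slots before $s'$. The preceding pop must have occurred in the latest of them, and this determines its phase and all its ages. The ages satisfy $a_w<t$ and $a_v\le a'_v$ for $v\ne w$, so $W(\phi)>0$ and the transition is feasible.

From the steady start it follows that
$$\mathbb P(\omega_1=\omega,\ \phi_1=\phi')=Q_{w(\theta')}(\omega)\,W(\phi')/K .$$
Sum over the durations and lags. Every $Q_v$ has marginal $Q$, so the first sample has law $Q$ and is independent of $\phi_1$, which has law $W/K$. The Markov property and induction prove the theorem. ■

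We record a consequence. Let $N_k$ be the number of pops before iteration $k$, and let $\mathcal G_k$ be the σ-field generated by $(\phi_{N_k},\omega_{N_k+1},\phi_{N_k+1},\dots)$. These σ-fields *decrease* with $k$, and $\mathcal B_k$ is $\mathcal G_k$-measurable. The event $\{N_{k+1}=n\}$ depends only on the first $n$ samples. Applying Theorem 1 on each such event shows that $\phi_{N_{k+1}}$ has law $W/K$ and that
$$\mathcal B_k\text{ has the law of Lemma 1 and is independent of }\mathcal G_{k+1}.\tag{11}$$

### B. Proof of Theorem 2

Put $\alpha=\eta\mu_B$. Since $\mu_B\le\Lambda\le M$, we have $\alpha\le1/10$ and $\alpha\bar\tau\le\lambda$. Let $F_k(x)=x-\eta G_k(x)$ and $F_{k,n}=F_{n-1}\circ\dots\circ F_k$. We compare $x(k)$ with the delay-free run $\bar x(k)=F_{0,k}(x(0))$ on the same batches.

Let $\Psi=\mathbb E\langle\nabla f(\bar x(k)),\bar x(k)-x^\star\rangle$. By Lemma 1,
$$[\![\bar x(k+1)-x^\star]\!]^2\le[\![\bar x(k)-x^\star]\!]^2-2\eta(1-\eta\Lambda)\Psi+2\eta^2\sigma^2 .$$
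Since $\eta\Lambda\le1/2$ and $\Psi\ge\mu_B[\![\bar x(k)-x^\star]\!]^2$, this gives
$$[\![\bar x(k)-x^\star]\!]\le\mathrm e^{-\alpha k/2}R_0+\sigma\sqrt{2\eta/\mu_B}.\tag{12}$$

We also need a deterministic bound. Suppose that the argument of each kept job is moved by a vector of $*$-norm at most $\delta$. Each of the $B$ nonzero entries of the direction then changes by at most $\Lambda\sqrt{\max_jD_j}\,\delta$. As $D_j\ge1$, the direction changes by at most $M\delta$ in $*$-norm.

Next we show that the delay-free maps contract from *every* state. Fix $x\ne y$ and put
$$u=\frac{x-y}{\|x-y\|_*},\qquad g=\frac{G_k(x)-G_k(y)}{\|x-y\|_*},\qquad V=-2\eta\langle u,g\rangle_*+\eta^2\|g\|_*^2 .$$
Then $\|F_k(x)-F_k(y)\|_*^2=(1+V)\|x-y\|_*^2$ and $|V|\le3\eta\|g\|_*\le1/J$. By Lemma 1, $\psi=\mathbb E\langle u,g\rangle_*\ge\mu_B$ and $\mathbb E\|g\|_*^2\le\Lambda\psi$. Therefore
$$\mathbb E(1+V)^J\le\mathbb E\{1+JV+J^2V^2\}\le1-2J\eta\psi+10J^2\eta^2\Lambda\psi\le\mathrm e^{-J\alpha}.$$
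Iterating over the i.i.d. batches bounds the $2J$th moment of $\|F_{0,n}(x)-F_{0,n}(y)\|_*$ by $\mathrm e^{-J\alpha n}\|x-y\|_*^{2J}$. A run started from $\phi$ has density at most $K/W(\phi)\le\mathrm e^J$ with respect to the steady run. By Jensen's inequality, from every state,
$$[\![F_{0,n}(x)-F_{0,n}(y)]\!]\le\sqrt{\mathrm e}\;\mathrm e^{-\alpha n/2}\|x-y\|_*.\tag{13}$$

Write (2) as $x(k+1)=F_k(x(k))-\eta\epsilon_k$. Then
$$x(k)-\bar x(k)=\sum_{l<k}\big[F_{l+1,k}(x(l+1))-F_{l+1,k}(F_l(x(l)))\big].$$
Apply the strong Markov property at $N_{l+1}$ and (13) to the $l$th term. This gives
$$[\![x(k)-\bar x(k)]\!]\le\sqrt{\mathrm e}\,\eta\sum_{l<k}\mathrm e^{-\alpha(k-1-l)/2}[\![\epsilon_l]\!].\tag{14}$$
A read in batch $k$ differs from $x(k)$ by parts of the last $\bar\tau$ updates. Using the deterministic bound twice,
$$[\![\epsilon_k]\!]\le\eta M\sum_{l=[k-\bar\tau]_+}^{k-1}\Big(M[\![\bar x(l)-x^\star]\!]+[\![G_l(x^\star)]\!]+M[\![x(l)-\bar x(l)]\!]+[\![\epsilon_l]\!]\Big).\tag{15}$$

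Let $b_k=\mathrm e^{-\alpha k/4}R_0+\sigma\sqrt{2\eta/\mu_B}+\sigma/M$, so that $b_l\le\mathrm e^{\alpha(k-l)/4}b_k$ for $l\le k$. We claim that
$$[\![x(k)-\bar x(k)]\!]\le14\lambda b_k,\qquad[\![\epsilon_k]\!]\le2\lambda\mu_Bb_k .$$
Suppose this holds for all $l<k$. The right side of (14) is then at most $2\sqrt{\mathrm e}\,\mathrm e^{\alpha/4}(4+\alpha)\lambda b_k\le14\lambda b_k$. By (12), the right side of (15) is at most $\mathrm e^{\lambda/4}(1+16\lambda)\lambda\mu_Bb_k\le2\lambda\mu_Bb_k$. The claim follows by induction, and together with (12) it gives (4). ■

### C. Proof of Theorem 3

The only property of the start used in this proof is (11). Let $H_i$ and $H$ be the Hessians of $f_i$ and $f$. Write $G_k(x)=A_k(x-x^\star)+\zeta_k$. By Lemma 1, $\mathbb E\zeta_k=0$ and $[\![\zeta_k]\!]=\sigma$. The matrix $\bar A=\mathbb EA_k=DH$ is self-adjoint for $\langle\cdot,\cdot\rangle_*$ with spectrum in $[\mu_B,L_B]$. Condition (5) implies $\eta\Lambda\le1/16$, $\rho^2\ge15/16$ and $\rho^{2\bar\tau}\ge1/2$.

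For $0\le l<k$, obtain $C_{k,l}$ from $A_k$ as follows. Retain the entry $(j,c)$ if the kept job with coordinate $j$ misses batch $l$ when it reads $c$, and set the other entries to zero. Put $C_{k,-1}=0$. The matrix $C_{k,l}$ is determined by the jobs popped after batch $l$ closes and by the times elapsed since then. Hence it is $\mathcal G_{l+1}$-measurable. With $\delta_k=x(k+1)-x(k)$ and $z=x(0)-x^\star$, the update (2) becomes
$$\delta_k+\eta\sum_{l=0}^{k-1}(A_k-C_{k,l})\delta_l=-\eta(A_kz+\zeta_k).\tag{16}$$

*The adjoint recursion.* Fix $n\ge1$. For $l=n-1,\dots,-1$, define $Y_l=X_l+Z_l$, where
$$X_l=I-\eta\sum_{k=l+1}^{n-1}Y_kA_k,\qquad Z_l=\eta\sum_{k=l+1}^{n-1}Y_kC_{k,l}.$$
Each $Y_l$ is $\mathcal G_{l+1}$-measurable. Multiply (16) on the left by $Y_k$ and sum over $0\le k<n$. The coefficient of each $\delta_l$ is then $I$, so
$$x(n)-x^\star=Y_{-1}z-\eta\sum_{k=0}^{n-1}Y_k\zeta_k.\tag{17}$$

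For a random matrix $Y$, let $[\![Y]\!]$ be the maximum of $[\![Yu]\!]$ over deterministic $u$ with $\|u\|_*=1$. If a random vector $v$ is independent of $Y$, then $[\![Yv]\!]\le[\![Y]\!]\,[\![v]\!]$. Define the finite number
$$\beta=\max_{-1\le l<n}\rho^{-(n-1-l)}[\![Y_l]\!].$$
We show that $\beta\le2$. Fix $u$ with $\|u\|_*=1$.

*Bounding $Z_l$.* Let $h_{ij}$ be the maximum of $|(H_i\mathsf Pu)_j|$ over the projections $\mathsf P$ onto sets of coordinates in which a job on row $i$ can miss a batch. These numbers are deterministic, and
$$\sum_{j\in\mathcal E_i}h_{ij}^2\le\chi^2L^2\|u_{\mathcal E_i}\|^2 .$$
For $\chi=\sqrt{\bar\nu}$ this follows by bounding each term.

If the reading order is fixed, the sets are prefixes, and we use the Rademacher–Menshov decomposition. A prefix is a disjoint union of dyadic intervals, at most one of each length. Hence
$$h_{ij}\le\sum_{b=0}^{\lfloor\log_2\bar\nu\rfloor}\Big(\sum_{U\text{ dyadic},\ |U|=2^b}(H_iu_U)_j^2\Big)^{1/2}.$$
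As a vector indexed by $j$, each summand has Euclidean norm at most $L\|u_{\mathcal E_i}\|$. This proves the bound with $\chi=1+\log_2\bar\nu$.

By Assumption 2, $Z_lu$ is a sum of at most $q$ terms $\eta|\mathcal E_i|(H_i\mathsf Pu)_jY_ke_j$, where $(i,j)\in\mathcal B_k$ and $l<k\le\min\{l+\bar\tau,n-1\}$. Summing over this range of $k$,
$$\|Z_lu\|_*^2\le\eta^2q\sum_k\sum_{(i,j)\in\mathcal B_k}|\mathcal E_i|^2h_{ij}^2\,\|Y_ke_j\|_*^2 .$$
By (11), $Y_k$ is independent of $\mathcal B_k$. Also $\mathbb E\|Y_ke_j\|_*^2\le[\![Y_k]\!]^2/D_j$. By (9), the inner sum has mean at most
$$[\![Y_k]\!]^2\,\frac{\bar\nu}{m}\sum_{i,j}h_{ij}^2\le[\![Y_k]\!]^2\,\chi^2\Lambda L\sum_c\Delta_cu_c^2\le[\![Y_k]\!]^2\chi^2\Lambda L_B .$$
Using $\rho^{-2\bar\tau}\le2$ and (5), we obtain
$$[\![Z_l]\!]\le\varepsilon\beta\rho^{n-1-l},\qquad\varepsilon=\eta\chi\sqrt{2q\bar\tau\Lambda L_B}\le\frac{\sqrt2}{20\sqrt{2+\ln\kappa}}.\tag{18}$$

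*Bounding $X_l$.* Let $\Pi=I-\eta\bar A$. Then $X_{k-1}=X_k\Pi-\eta Y_k(A_k-\bar A)-\eta Z_k\bar A$, and so
$$X_lu=\Pi^{n-1-l}u-\eta\sum_{k=l+1}^{n-1}Y_k(A_k-\bar A)\Pi^{k-l-1}u-\eta\sum_{k=l+1}^{n-1}Z_k\bar A\,\Pi^{k-l-1}u .$$
The first term has $*$-norm at most $\rho^{n-1-l}$. For the two sums we use Lemma 2 with $S=\eta\bar A$, $\alpha_0=\eta\mu_B$ and $\alpha_1=\eta L_B$, so that $u_s=\rho^{-s}\Pi^su$.

The $k$th term of the first sum is $\mathcal G_k$-measurable and, by (11), has zero mean given $\mathcal G_{k+1}$. The terms are therefore orthogonal. By (10), the mean square of the sum is at most
$$\beta^2\rho^{2(n-1-l)}\,\frac{\eta\Lambda}{\rho^2}\sum_{s\ge0}\langle u_s,Su_s\rangle_*\le\frac{\beta^2\rho^{2(n-1-l)}}{15}.$$
By (18) and the triangle inequality, the second sum has $[\![\cdot]\!]$-norm at most
$$\beta\rho^{n-1-l}\,\frac\varepsilon\rho\sum_{s\ge0}\|Su_s\|_*\le\beta\rho^{n-1-l}\,\frac{\sqrt{10}}{20\rho}\le\frac{\beta\rho^{n-1-l}}6 .$$
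Adding (18), where $\varepsilon\le1/20$, gives
$$\beta\le1+\beta\Big(\frac1{\sqrt{15}}+\frac16+\frac1{20}\Big)\le1+\frac\beta2 .$$
Thus $\beta\le2$.

*Conclusion.* By (11), the terms $Y_k\zeta_k$ in (17) are centered and orthogonal. They satisfy $[\![Y_k\zeta_k]\!]\le2\sigma\rho^{n-1-k}$, while $[\![Y_{-1}z]\!]\le2\rho^nR_0$. This proves (6) and (7).

For (8), sum (17) over $n$. The total matrix multiplying $z$, or any one $\eta\zeta_k$, has $[\![\cdot]\!]$-norm at most $2/(1-\rho)\le4/(\eta\mu_B)$. The matrix multiplying $\eta\zeta_k$ is still $\mathcal G_{k+1}$-measurable, so the noise terms remain orthogonal, and (8) follows. ■

### D. Proof of Corollary 1

The first statement holds because the cold state has probability $1/K$.

For the second, note that $\phi_{N_k}$ is a finite Markov chain with an everywhere positive stationary law. All its states are therefore recurrent. Let $\mathcal C_0$ be the cyclic class of the cold state and $\mathcal C_k$ its $k$th successor. Let $\mathbb P^0$ be the steady law conditioned on $\{\phi_0\in\mathcal C_0\}$. This event agrees almost surely with $\{\phi_{N_k}\in\mathcal C_k\}\in\mathcal G_k$ for every $k$, so (11) holds under $\mathbb P^0$. By the convergence theorem for finite chains, the cold law restricted to $\mathcal G_k$ has a density with respect to $\mathbb P^0$ that tends to 1 uniformly as $k\to\infty$.

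Fix $k$. In (17), the sum of the noise terms with index at least $k$ is $\mathcal G_k$-measurable. Under $\mathbb P^0$ it is centered and has norm at most $2\sigma\sqrt{\eta/\mu_B}$. The remaining terms tend to zero in mean square as $n\to\infty$, from the steady start and hence from the cold start. Letting first $n$ and then $k$ tend to infinity proves the claim for (6) and (7).

Similarly, $F_{k,n}(x^\star)$ is $\mathcal G_k$-measurable, and $\bar x(n)-F_{k,n}(x^\star)\to0$ in mean square by (13). Thus, from the cold start,
$$\limsup_n[\![\bar x(n)-x^\star]\!]\le\sigma\sqrt{2\eta/\mu_B},\qquad\limsup_n[\![G_n(x^\star)]\!]\le\sigma .$$
Inequalities (14) and (15) hold from every start, and their terms are bounded. Let $\bar\epsilon=\limsup_k[\![\epsilon_k]\!]$ and $b_\infty=\lim_kb_k$. Then (14) gives $\limsup_k[\![x(k)-\bar x(k)]\!]\le4\bar\epsilon/\mu_B$, and (15) gives $\bar\epsilon\le\lambda\mu_Bb_\infty+5\lambda\bar\epsilon$. The former upper limit is therefore at most $6\lambda b_\infty$, which proves the claim for (4). ■

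### E. Proof of Theorem 4

Let $(a,b)$ be the ages of the thread about to run and of the other thread. Each release of the lock resets this pair to $(0,0)$. The transitions are as follows.

- From $(0,b)$, row 1 is pushed with probability $1/3$ and the pair becomes $(b,0)$. Otherwise nothing is pushed and it becomes $(b,1)$.
- From $(1,b)$, row 2 or row 3 is pushed with equal probability, and the pair becomes $(b,0)$.

Every batch after the first is opened by a leftover job. Let $h_{ab}$ be the probability, starting from $(a,b)$, that the other thread has age 1 when this batch closes. Whatever the opener is, $h_{10}=\frac12h_{00}$ and $h_{11}=\frac12+\frac12h_{10}$. If the opener is row 1 or 2, the batch closes on row 3, and
$$h_{00}=\tfrac13h_{00}+\tfrac23h_{01},\qquad h_{01}=\tfrac13h_{10}+\tfrac23h_{11}.$$
If the opener is row 3, the batch closes on row 1 or 2, and
$$h_{00}=\tfrac23h_{01},\qquad h_{01}=\tfrac13+\tfrac23h_{11}.$$
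Both systems give $h_{00}=1/2$. A job of age 0 has a uniform row, and a job of age 1 has row 2 or 3 with equal probability. So for $k\ge2$, batch $k$ is opened by rows 1, 2 and 3 with probabilities $\frac16$, $\frac5{12}$ and $\frac5{12}$.

If it is opened by row 3, it closes on row 1 with probability $g$, where $g=\frac13+\frac29+\frac49\cdot\frac14g$. Thus $g=\frac58$. Row 1 is therefore kept with probability $\frac16+\frac5{12}\cdot\frac58=\frac{41}{96}$. Put $y_k=1$ if row 1 is kept and $y_k=-1$ if row 2 is kept. Then $\mathbb Ey_k=-7/48$ for $k\ge2$.

The kept job has read $x_1(k)$ or $x_1(k-1)$, where $x(-1)=x(0)$. Hence
$$x_1(k+1)=(1-\eta)x_1(k)+\eta(y_k+\epsilon_k),\qquad|\epsilon_k|\le|x_1(k)-x_1(k-1)| .$$
Since $\eta\le1/4$, induction gives $|x_1(k)|\le2$ and $|\epsilon_k|\le4\eta=2\gamma$. Taking expectations in the recursion completes the proof. ■
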